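# Optimal Privacy Odometers: Brownian Motion Is the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A privacy odometer, introduced by Rogers, Roth, Ullman and Vadhan, bounds the running privacy loss of a computation whose privacy parameters are chosen adaptively. The advanced composition odometers in the literature apply a particular curve $U$ to the sum of the squared parameters. We determine exactly which concave curves give valid odometers. For every failure probability $\delta_g\le 1/100$, a concave $U$ is valid if and only if Brownian motion with drift $1/2$ leaves the region $|x|\le U(t)$ with probability at most $\delta_g$. For one-sided odometers the corresponding statement holds for every $\delta_g$. The result loses no constant factor and allows parameters of any size. It also lets us replace each $\varepsilon_i^2$ by the smaller quantity $2\varepsilon_i\tanh(\varepsilon_i/2)$, which is optimal. We show that it cannot be derived from the moment generating function bounds behind earlier odometers. For arbitrary nondecreasing curves, the Brownian probability determines the failure probability within a factor of 2.

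## 1 Introduction

*Differential privacy* [DMNS06] limits how much the output of an algorithm can reveal about one individual. Much of its usefulness comes from *composition* theorems, which bound the privacy loss of many analyses in terms of their parameters $\varepsilon_i,\delta_i$. When the parameters are fixed in advance, the advanced composition theorem [DRV10] gives the right order of growth, and the exact answer is also known [KOV15, MV16].

An analyst may prefer to choose the parameters as she goes. For example, she may keep reducing the noise on a counting query $q$ until the answer stands out.

> **Example**$(\mathbf x)$:
> For $i=1,2,\dots$: let $\varepsilon_i=2^{i/2}/n$ and $\hat a_i=q(\mathbf x)+\mathrm{Lap}(1/\varepsilon_i)$.
> Stop as soon as $\hat a_i\ge 20/\varepsilon_i$, and output $(\hat a_1,\dots,\hat a_i)$.

Rogers, Roth, Ullman and Vadhan [RRUV16] defined two tools for such programs. A *privacy filter* enforces a budget set in advance. A *privacy odometer* needs no budget: it reports a running bound that the privacy loss exceeds with probability at most $\delta_g$. For datasets of size $n$ and $\sum_i\varepsilon_i^2\in[1/n^2,1]$, their main odometer [RRUV16, Theorem 6.5] reports
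$$\sum_i\varepsilon_i\frac{e^{\varepsilon_i}-1}{2}+z\sqrt{\sum_i\varepsilon_i^2},\qquad z^2=4\log\frac{\log n}{\delta_g}+2\log(110e).\tag{1}$$
Their lower bound matches this up to an unspecified constant factor.

Filters have since been studied closely. Adaptive parameters cost nothing under Rényi accounting [FZ21, Léc21], Gaussian accounting [ST22, KTH23] or advanced composition [WRRW23], but they do have a cost under exact accounting [RHL+26, TKRH26]. Taylor, Vippathalla and Coon [TVC26] study filters and odometers that may see more than the parameters.

The best odometers we know of in the model of [RRUV16] are due to Whitehouse, Ramdas, Rogers and Wu [WRRW23]. They bound the loss from above by a linear, a mixture or a stitched function of $\sum_i\varepsilon_i^2$, using the inequalities of Howard et al. [HRMS20, HRMS21]. Lines and mixture boundaries are tight for Brownian motion [RS70], so those special shapes cannot be lowered [HRMS21, Section 3.6]. For a general concave curve, [HRMS21, Theorem 3] gives an upper bound on the crossing probability by a union bound. None of these results decides whether a given curve is a valid odometer. We answer that question for every concave curve.

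### 1.1 Our Results

We measure time by the *clock*
$$C_k=\sum_{i\le k}c(\varepsilon_i),\qquad c(\varepsilon)=2\varepsilon\,\frac{e^\varepsilon-1}{e^\varepsilon+1}\le\varepsilon^2 .$$
Let $B_t$ be a standard Brownian motion and $X_t=B_t+t/2$. For a curve $U\ge0$ define
$$\beta(U)=\mathbb P[\exists t:\ |X_t|>U(t)],\qquad \beta^+(U)=\mathbb P[\exists t:\ X_t>U(t)].$$

**Main Theorem** (Theorem 5.1). *Let $U:[0,\infty)\to[0,\infty)$ be concave and let $\delta_g\le1/100$. Then $U(C_k)$ is a valid privacy odometer for pure differential privacy if and only if $\beta(U)\le\delta_g$. For every $\delta_g$, it is a valid one-sided odometer, as in [WRRW23], if and only if $\beta^+(U)\le\delta_g$.*

So no choice of algorithms, step sizes and stopping rule does better than repeating randomized response with a vanishing parameter. A curator can choose any concave shape and calibrate it by a single Brownian computation, with no slack left in $\delta_g$. We prove four further results.

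1. The odometers extend to $(\varepsilon_i,\delta_i)$-private algorithms without the doubling of $\varepsilon_i$ in [RRUV16, Lemma 3.3] (Theorem 5.5).
2. For fixed $\delta_g$ and large $n$, the best coefficient of the square root has $z^2=2\log(\log n/\delta_g)+\log\log\log n+O(1)$ (Theorem 5.6). For $n=10^6$ and $\delta_g=10^{-6}$, the value $z=8.78$ in (1) falls to $6.01$.
3. The main theorem is false for concentrated differential privacy (Theorem 5.7). Hence some of our odometers cannot be certified by any mixture, stitching or other argument that uses only the subgaussian bound on the loss.
4. For every nondecreasing $U$, the worst-case failure probability lies between $\beta(U)$ and $2\beta(U)$ (Theorem 6.1).

The advance over the method of mixtures is exactness for all concave shapes. The numerical gain over a well-tuned mixture can be small. Our upper bounds concern odometers that depend on the $\varepsilon_i$ only through the clock, while the lower bound (Theorem 3.2) applies to all odometers.

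The proof uses the Brownian crossing probability $u(x,t)$ itself as a potential function. The key fact is that concavity of $U$ forces $u_{xxxx}\ge0$ and $u_{tt}\ge0$. Comparing a random sign with a Gaussian through a convex second derivative is an idea of Eaton [Eat70] and Pinelis [Pin94]. Here the potential has a corner at the boundary, so steps that reach the boundary need separate arguments. One of them uses two-point laws with a given variance and upper bound, as in [Ben04].

## 2 Privacy Preliminaries

**Definition 2.1** (Differential Privacy [DMNS06]). An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-*DP* if $\mathbb P[\mathcal M(\mathbf x)\in S]\le e^\varepsilon\,\mathbb P[\mathcal M(\mathbf x')\in S]+\delta$ for all neighboring $\mathbf x,\mathbf x'$ and all events $S$. The case $\delta=0$ is *pure* DP.

Let $P,Q$ be the laws of $\mathcal M(\mathbf x),\mathcal M(\mathbf x')$. The *privacy loss* is $L=\log(dP/dQ)$, evaluated at a sample from $P$. Call a random variable $L$ *$\varepsilon$-admissible* if
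$$|L|\le\varepsilon\quad\text{and}\quad\mathbb E e^{-L}=1 .$$
The loss of an $(\varepsilon,0)$-DP algorithm is $\varepsilon$-admissible. The loss of *randomized response* $\mathtt{RR}_\varepsilon$ equals $\varepsilon$ with probability $e^\varepsilon/(1+e^\varepsilon)$ and $-\varepsilon$ otherwise. Since $L$ is a convex function of $e^{-L}$, every $\varepsilon$-admissible $L$ satisfies
$$\mathbb EL\le c(\varepsilon)/2,\tag{2}$$
with equality for $\mathtt{RR}_\varepsilon$.

For $\varepsilon>0$ we will use the identities
$$\varepsilon^2-\frac{c(\varepsilon)^2}4=\frac{\varepsilon\,c(\varepsilon)}{\sinh\varepsilon}\le c(\varepsilon),\qquad \frac{2\varepsilon}{c(\varepsilon)}-1=\frac2{e^\varepsilon-1},\qquad c'(\varepsilon)=\frac{2(\varepsilon+\sinh\varepsilon)}{1+\cosh\varepsilon}.\tag{3}$$
If $c'(\varepsilon)<2$ then $\varepsilon<1+e^{-\varepsilon}\le2$. Also $c'$ is increasing on $[0,2]$, because $c''(\varepsilon)=(2-\varepsilon\tanh(\varepsilon/2))/\cosh^2(\varepsilon/2)$.

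An algorithm is $(v/2)$-*zCDP* [BS16] if its losses satisfy
$$\mathbb Ee^{\alpha L}\le e^{\alpha(\alpha+1)v/2}\qquad\text{for all }\alpha\notin(-1,0).\tag{4}$$
The range $\alpha\le-1$ corresponds to exchanging the two datasets. Pure DP implies (4) with $v=\varepsilon^2$ [BS16], and even with $v=c(\varepsilon)$ [Ste24]; see also [HM25]. The odometers of [WRRW23] rest on (4). Our upper bounds do not use it.

## 3 Composition with Adaptively Chosen Parameters

### 3.1 Definitions

We use the game of [RRUV16]. It has a secret bit $b$ and an arbitrary finite number $k$ of rounds. In round $i$, based on her coins and the earlier answers, an adversary chooses neighboring datasets $\mathbf x^{i,0},\mathbf x^{i,1}$, parameters $(\varepsilon_i,\delta_i)$, and an $(\varepsilon_i,\delta_i)$-DP algorithm $\mathcal M_i$. She receives $\mathcal M_i(\mathbf x^{i,b})$. Her *view* consists of her coins and all the answers.

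Let $L_i$ be the privacy loss of round $i$ given the past, and let $\mathtt{Loss}_j=L_1+\dots+L_j$. All probabilities refer to $b=0$.

**Definition 3.1** (Privacy Odometer [RRUV16]). Let $\mathtt{COMP}$ be a function of finite parameter sequences that is unchanged by appending zeros. It is a *valid privacy odometer at level $\delta_g$* if for every $k$ and every adversary,
$$\mathbb P\big[\,|\mathtt{Loss}_k|>\mathtt{COMP}(\varepsilon_1,\delta_1,\dots,\varepsilon_k,\delta_k)\big]\le\delta_g .$$
It is a valid *one-sided* odometer if this holds without the absolute value.

Unless stated otherwise, all $\delta_i$ are $0$. For nondecreasing $U:[0,\infty)\to[0,\infty]$ define
$$\mathrm{fail}(U)=\sup\ \mathbb P\big[\exists j\le k:\ |\mathtt{Loss}_j|>U(C_j)\big],$$
where the supremum is over all $k$ and all adversaries. Define $\mathrm{fail}^+(U)$ in the same way without the absolute value. An adversary can compute her own loss, and she can stop by setting the remaining parameters to zero. So $U(C_k)$ is valid at level $\delta_g$ exactly when $\mathrm{fail}(U)\le\delta_g$, and likewise in the one-sided case.

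### 3.2 A Lower Bound for All Odometers

The lower bound combines the stopping time adversary of [RRUV16] with a standard passage to the Brownian limit, as in [RS70].

**Theorem 3.2.** *Let $\mathtt{COMP}$ be valid at level $\delta_g$. Let $\bar U(t)$ be the limit superior, as $\varepsilon\to0$, of its value after $\lfloor t/c(\varepsilon)\rfloor$ rounds with parameters $(\varepsilon,0)$. Then*
$$\delta_g\ge\mathbb P\big[\,|X_t|>\bar U(t)\text{ for some rational }t>0\big].$$
*In particular, $\mathrm{fail}(U)\ge\beta(U)$ for every nondecreasing $U\ge0$. The one-sided versions also hold.*

*Proof.* The adversary repeats $\mathtt{RR}_\varepsilon$ and stops at the first violation. Each loss has mean $c(\varepsilon)/2$ and variance $(1+o(1))c(\varepsilon)$. For a finite set $F$ of positive rationals, the central limit theorem shows that $(\mathtt{Loss}_{\lfloor t/c(\varepsilon)\rfloor})_{t\in F}$ converges in law to $(X_t)_{t\in F}$. Hence
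$$\delta_g\ge\mathbb P[\exists t\in F:\ |X_t|>\bar U(t)+\eta]\qquad\text{for every }\eta>0 .$$
Let $\eta\downarrow0$ and let $F$ exhaust the positive rationals.

For the odometer $U(C_k)$ we have $\bar U\le U$. If $|X_t|>U(t)$, then $t>0$, and by continuity of $X$ and monotonicity of $U$ the same inequality holds at slightly smaller rational times. The one-sided proof is identical. ∎

## 4 Brownian Motion Preliminaries

Write $\varphi$ for the standard normal density. For $y>0$, the first time at which $B_t$ reaches the line $y+\mu t$ has the possibly defective density
$$y\,t^{-3/2}\varphi\big((y+\mu t)/\sqrt t\big),\qquad\text{of total mass }\min(1,e^{-2\mu y})\tag{5}$$
[KS91, Section 3.5.C].

Call $U$ *regular* if it is the restriction to $[0,\infty)$ of a $C^\infty$ concave function on $\mathbb R$ that is affine on each side of a compact interval, with $U(0)>0$ and $\inf U'>1/2$.

**Lemma 4.1.** *Let $U:[0,\infty)\to[0,\infty)$ be concave with $\beta^+(U)<1$. There are regular curves $U_N>U$ such that $U_N(t)\to U(t)$ and $\limsup_N U_N'(t)\le U'(t-)$ for every $t>0$.*

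*Proof.* A supporting line at a positive point lies above $U$, so by (5) its slope exceeds $1/2$. Take the minimum of supporting lines at the first $N$ positive rationals and add $1/N$. Then mollify so finely that all values change by less than $1/N$. The resulting curves are regular and converge to $U$ at the positive rationals. By monotonicity they converge at all $t>0$. The last claim follows from $U_N'(t)\le(U_N(t)-U_N(t-\eta))/\eta$ for small $\eta>0$. ∎

For the rest of this section fix a regular $U$, and put
$$\lambda(t)=2U'(t)-1>0 .$$
We treat two cases together. In the *two-sided* case $I_t=[-U(t),U(t)]$. In the *one-sided* case $I_t=(-\infty,U(t)]$, and all statements about the lower boundary are omitted.

For $x\in I_t$, let $u(x,t)$ be the probability that Brownian motion with drift $1/2$, started from $x$ at time $t$, ever touches the boundary. Set $u=1$ outside $I_t$, and let $s=1-u$. **In the two-sided case we assume $u(0,0)\le1/100$.**

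After time $t$, the curve $U$ lies below its tangent at $t$. So for $x\in I_t$, (5) gives
$$u(x,t)\ge e^{-\lambda(t)(U(t)-x)},\qquad u(x,t)\ge e^{-(\lambda(t)+2)(U(t)+x)},\tag{6}$$
where the second bound comes from the lower boundary. Since $U$ increases, $u(0,t)\le u(0,0)$. In the two-sided case we therefore have
$$u(0,t)\le0.01\quad\text{and}\quad\lambda(t)U(t)\ge\log100>4.6\qquad\text{for all }t.\tag{7}$$

Let $\mathcal Gf=(f_{xx}+f_x)/2$. Note that $\mathcal Gf\ge0$ exactly when $f$ is a convex function of $e^{-x}$. Inside the region, $u$ solves $u_t+\mathcal Gu=0$, and by (6) it is continuous at the boundary. We write
$$w=\mathcal Gu=-u_t .$$

We use the standard interior and boundary regularity theory for linear parabolic equations [Lie96, Chapter IV]. If the coefficients are smooth with bounded derivatives, a bounded solution that vanishes continuously on a flat lateral boundary is smooth up to that boundary. Its derivatives are bounded in terms of its supremum on a neighborhood of fixed size. The substitutions $x\mapsto x\mp U(t)$ flatten our boundaries. Hence $u$ is smooth on the closed region and each of its derivatives is bounded. Derivatives on the boundary are always taken from inside.

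At distance $y$ from the boundary, (5) gives $u\le2e^{-y\inf\lambda}$. So every derivative of $u$ tends to $0$ as $y\to\infty$. A path that never touches the boundary moves arbitrarily far from it, because $\inf U'>1/2$. Let $\zeta$ be the touching time and let $f$ be a linear combination of derivatives of $u$ with constant coefficients. Then $f_t+\mathcal Gf=0$, and Itô's formula and bounded convergence give
$$f(x,t)=\mathbb E_{x,t}\big[f(X_\zeta,\zeta);\ \zeta<\infty\big].\tag{8}$$
In particular, such an $f$ is nonnegative if its boundary values are.

Let $m_\pm(t)=\pm u_x(\pm U(t),t)$. By (6), $0\le m_+\le\lambda$ and $0\le m_-\le\lambda+2$. Differentiating $u(\pm U(t),t)=1$ gives
$$w=U'm_\pm,\qquad u_{xx}=(2U'\mp1)\,m_\pm\qquad\text{at }x=\pm U(t).\tag{9}$$

Concavity of $U$ limits how fast these slopes can grow.

**Lemma 4.2.** *We have $m_+'\le\lambda^2m_+/4$ and $m_-'\le U'\cdot(\lambda+2)\,m_-/2$.*

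*Proof.* Fix $t$, and write $\sigma=U'(t)$ and $\lambda=\lambda(t)$. Let $u^+$ and $u^-$ be the probabilities of touching the upper or the lower boundary first.

Consider $f=-(u_t+\sigma u_x)$. At a time $t'\ge t$, it equals $(U'(t')-\sigma)m_+(t')\le0$ on the upper boundary. On the lower boundary it equals $(U'(t')+\sigma)m_-(t')\le(\lambda+1)(\lambda+2)$. By (8),
$$f(x,t)\le(\lambda+1)(\lambda+2)\,u^-(x,t).$$
Moreover $f(U(t),t)=0$ and $-f_x(U(t),t)=m_+'(t)$. So as $y\downarrow0$,
$$f(U(t)-y,t)/y\to m_+'(t),\qquad s(U(t)-y,t)/y\to m_+(t).$$
In the one-sided case $u^-=0$, so $m_+'\le0$ and we are done.

Now take the two-sided case. For paths started at $0$, the law of $-X$ up to a stopping time has density $e^{-X}$ with respect to the law of $X$, on the event that the time is finite. Thus $u^-(0,t')\le e^{-U(t)}u^+(0,t')$ for $t'\ge t$. By (7), $u^+(0,t')\le s(0,t')/99$. A path must visit $0$ before it reaches the opposite boundary, so the strong Markov property gives
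$$u^-(x,t)\le\frac{e^{-U(t)}}{99}\,s(x,t)\quad(x\ge0),\qquad u^+(x,t)\le\frac{s(x,t)}{99}\quad(x\le0).$$
By (7), $(\lambda+1)(\lambda+2)e^{-U(t)}\le\lambda^2e^{3/\lambda-U(t)}\le\lambda^2$. Hence $m_+'\le\lambda^2m_+/99$.

For the second bound use $f=-(u_t-\sigma u_x)$. At times $t'\ge t$ it is at most $0$ on the lower boundary and at most $2\sigma\lambda$ on the upper boundary. So $f(x,t)\le2\sigma\lambda\,s(x,t)/99$ for $x\le0$. Since $f(-U(t)+y,t)/y\to m_-'(t)$, we get $m_-'\le2\sigma\lambda m_-/99$. ∎

**Theorem 4.3** (Convexity). *Throughout the closed region,*
$$u_{xx}\ge0,\qquad w\ge0,\qquad u_{xxxx}\ge0,\qquad\mathcal Gw\ge0 .$$

*Proof.* The first two inequalities follow from (8) and (9). For the others, note that $\mathcal Gw=\partial_t^2u$ and $u_{xxxx}=4(\partial_t+\frac12\partial_x)^2u$. By (8) it suffices to show that $(\partial_t+v\partial_x)^2u\ge0$ on the boundary for $v\in\{0,\frac12\}$.

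Fix $t$. Let $\sigma=U'(t)$, and let $D=\partial_t\pm\sigma\partial_x$ with $\sigma$ held constant. At the point $(\pm U(t),t)$, differentiating along the boundary gives $D^2u=-U''m_\pm$ and $Du_x=\pm m_\pm'$. Since $\partial_t+v\partial_x=D\mp(\sigma\mp v)\partial_x$, equation (9) yields
$$(\partial_t+v\partial_x)^2u=-U''m_\pm+(\sigma\mp v)\big[(\sigma\mp v)(2\sigma\mp1)m_\pm-2m_\pm'\big].$$
The first term is nonnegative by concavity. The bracket is nonnegative by Lemma 4.2, because $\sigma-v\ge\lambda/2>0$ and $\sigma+v\ge\sigma$. ∎

We also need monotonicity near the upper boundary.

**Lemma 4.4.** *Fix $t$, and write $U=U(t)$ and $\lambda=\lambda(t)$.*

*(a) If $U-4/\lambda\le x\le U$, then $u_x(x,t)\ge0$.*

*(b) If $U-2/\lambda\le x\le U$, then $u_{xx}(x,t)\le u_{xx}(U,t)$.*

*Proof.* We suppress $t$. In the one-sided case, $u$ and $u_{xx}$ are bounded convex functions on a left half-line, so they are nondecreasing. Consider the two-sided case.

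(a) By (6) and (7), $x>0$ and $u(x)\ge e^{-4}>u(0)$. Convexity gives $u_x(x)\ge0$.

(b) Suppose $u_{xx}(x)>u_{xx}(U)=\lambda m_+$. Since $u_{xx}$ is convex, $u_{xx}\ge\lambda m_+$ on all of $[-U,x]$. This interval has half-length at least $U-1/\lambda\ge3U/4$. Convexity of $u$ gives $m_+\ge0.99/U$. Therefore
$$2\ge u(-U)+u(x)-2u\Big(\frac{x-U}2\Big)\ge\lambda m_+\Big(\frac{3U}4\Big)^2\ge0.99\cdot\frac9{16}\cdot4.6>2,$$
a contradiction. ∎

## 5 Optimal Composition for Concave Privacy Odometers

**Theorem 5.1** (Optimal Privacy Odometers). *Let $U:[0,\infty)\to[0,\infty)$ be concave. Then $\mathrm{fail}^+(U)=\beta^+(U)$. If $\beta(U)\le1/100$, then also $\mathrm{fail}(U)=\beta(U)$.*

Such a $U$ is automatically nondecreasing. Together with Theorem 3.2, this gives the statement in the introduction.

The clock cannot be lowered at any value of $\varepsilon$. Suppose some $\varepsilon$ were charged $\tilde c<c(\varepsilon)$, and choose $\sigma>1/2$ with $\sigma\tilde c<c(\varepsilon)/2$. The line $U(t)=A+\sigma t$ has $\beta(U)\to0$ as $A\to\infty$. Yet repeating $\mathtt{RR}_\varepsilon$ crosses it almost surely, by the law of large numbers.

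We have not optimized the constant $1/100$, but the two-sided statement needs some such restriction. The line $U(t)=0.1+t$ has $\beta(U)<1$, while one call to $\mathtt{RR}_{1/2}$ violates it with certainty.

### 5.1 One Round of Composition

The theorem follows from an inequality for a single round. In the next three lemmas, $U$ is regular and we keep the notation and assumptions of Section 4.

**Lemma 5.2.** *If $x$ is in the interior of $I_t$ and $L$ is $\varepsilon$-admissible, then*
$$\mathbb E\,s\big(x+L,\ t+c(\varepsilon)\big)\ge s(x,t).$$

We first treat rounds that can reach the upper boundary.

**Lemma 5.3.** *Lemma 5.2 holds when $x+\varepsilon\ge U(t+c(\varepsilon))$.*

*Proof.* Write $c=c(\varepsilon)$. For $0\le\theta\le c$ let $H(\theta)=U(t+\theta)-x-\theta/2$. This function is concave, with $H(0)>0$ and $H'(\theta)=\lambda(t+\theta)/2$. Hence
$$H(\theta)>\theta\,\lambda(t+\theta)/2.\tag{10}$$
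By hypothesis $H(c)\le\varepsilon-c/2$, so (3) gives
$$H(c)^2\le H(c)\,(\varepsilon+c/2)\le c.\tag{11}$$
By (10) and (3) we also have $\lambda(t+c)<2/(e^\varepsilon-1)<2/\varepsilon$. In the two-sided case, (7) then gives $U(t+c)>2\varepsilon$, and so $x>\varepsilon\ge\sqrt c$.

We interpolate using two-point laws of mean $x+\theta/2$ and variance $\theta$. For $0<\theta\le c$ put
$$d=\min\{\sqrt\theta,H(\theta)\},\quad a=\theta/d\ge d,\quad W=a+d,\quad r=x+\tfrac\theta2+d,\quad l=x+\tfrac\theta2-a,$$
$$G(\theta)=\frac aW\,s(r,t+\theta)+\frac dW\,s(l,t+\theta).$$
Both points lie in $I_{t+\theta}$. This needs checking only for $l$ in the two-sided case. If $d=\sqrt\theta$, then $l>0$ because $x>\sqrt c$. If $d=H(\theta)$, then $r=U(t+\theta)$ and $W\le2a<4/\lambda(t+\theta)$ by (10), so $l>0$ by (7).

The function $G$ is locally Lipschitz on $(0,c]$ and $G(0+)=s(x,t)$. We claim that $G'\ge0$ almost everywhere. At almost every $\theta$, the value and derivative of $d$ agree with those of $\sqrt\theta$ or with those of $H$. Below, all functions are evaluated at time $t+\theta$, and we use $(\partial_t+\frac12\partial_x)s=u_{xx}/2$.

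*Case 1: $d=\sqrt\theta$.* Then $a=d$, and
$$G'=\frac{u_{xx}(r)+u_{xx}(l)}4-\frac1{4d}\int_l^ru_{xx}\ \ge0$$
because $u_{xx}$ is convex.

*Case 2: $d=H(\theta)$.* Let $\kappa=\lambda a$, which is less than $2$ by (10). Then
$$d'=\lambda/2,\qquad a'=(1-\kappa/2)/d,\qquad(d/W)'=(\kappa-1)/W^2 .$$
The point $r$ moves along the boundary, where $s=0$. Write $\Delta=s(l)/W$ for the mean slope of $u$ on $[l,r]$, and let $g_l=u_{xx}(l)$ and $g_r=u_{xx}(r)=\lambda m_+$. Then
$$WG'=(\kappa-1)\Delta+(1-\kappa/2)\,u_x(l)+d\,g_l/2 .$$
If $\kappa\ge1$, every term is nonnegative, using Lemma 4.4(a).

If $\kappa<1$, then $W<2/\lambda$, so $g_l\le g_r$ by Lemma 4.4(b). Convexity of $u_{xx}$ and Taylor's formula give
$$\Delta-u_x(l)\le\frac W6(2g_l+g_r),\qquad m_+-\Delta\le\frac W6(g_l+2g_r).$$
Since $\kappa m_+=ag_r$,
$$\begin{aligned}WG'&=\frac{a\,g_r+d\,g_l}2-\Big(1-\frac\kappa2\Big)\big(\Delta-u_x(l)\big)-\frac\kappa2(m_+-\Delta)\\&\ge\frac{a\,g_r+d\,g_l}2-\frac W6\Big[\Big(2-\frac\kappa2\Big)g_l+\Big(1+\frac\kappa2\Big)g_r\Big]\\&=(g_r-g_l)\Big(\frac{a-d}4+\frac{W(1-\kappa)}{12}\Big)\ \ge0 .\end{aligned}$$
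This proves the claim, so $G(c)\ge s(x,t)$.

At $\theta=c$, (11) shows that $d=H(c)$ and $a\ge\varepsilon+c/2$. Thus $r=U(t+c)$ and $l\le x-\varepsilon$. The function $s(\cdot,t+c)$ is concave on $[l,r]$ and vanishes from $r$ on. So $s(y,t+c)\ge(r-y)\Delta$ for all $y\ge l$. By (2),
$$\mathbb E\,s(x+L,t+c)\ge(r-x-c/2)\,\Delta=d\,\Delta=G(c).\qquad∎$$

For the remaining rounds we use a weighted trapezoid inequality. This is where the function $c$ arises.

**Lemma 5.4.** *Fix a time $\tau$ and an interval $[l,r]\subseteq I_\tau$ of length $2h>0$. Let $p=e^h/(1+e^h)$ and $q=1-p$. Then, at time $\tau$,*
$$pq\big(u(r)-u(l)\big)+p\,u_x(r)-q\,u_x(l)\le c'(h)\big(p\,w(r)+q\,w(l)\big).$$

*Proof.* Let $x_0$ be the midpoint, and let $\nu$ be the measure $2pq(1+e^y)\,dy$ on $[-h,h]$. Since
$$2(1+e^y)\,w(x_0+y)=\frac{d}{dy}\big[u(x_0+y)+(1+e^y)\,u_x(x_0+y)\big],$$
the left side equals $\int w(x_0+y)\,d\nu$. By (3), $\int1\,d\nu=\int e^{-y}\,d\nu=c'(h)$.

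By Theorem 4.3, $w(x_0+y)$ is convex in $e^{-y}$. It therefore lies below the function $A_0+A_1e^{-y}$ that agrees with it at $y=\pm h$, and the integral is at most $c'(h)(A_0+A_1)$. Finally $A_0+A_1=p\,w(r)+q\,w(l)$, because $pe^{-h}+qe^h=1$. ∎

*Proof of Lemma 5.2.* For $0<\eta\le\varepsilon$ let $\tau=t+c(\eta)$ and $[l,r]=[x-\eta,x+\eta]\cap I_\tau$. Let $\ell(y)$ be the affine function of $e^{-y}$ that agrees with $s(y,\tau)$ at $l$ and $r$. Put $S(\eta)=\ell(x)$ and $S(0)=s(x,t)$.

Since $w\ge0$, we have $s(\cdot,\tau)\ge\ell$ on $[l,r]$. If an endpoint lies on the boundary, then $\ell$ vanishes there and is nonpositive beyond it. So $s(\cdot,\tau)\ge\ell$ on all of $[x-\eta,x+\eta]$. Every $\eta$-admissible $L$ therefore has $\mathbb E\,s(x+L,\tau)\ge S(\eta)$, with equality for the admissible law on $\{l-x,r-x\}$. It suffices to show $S(\varepsilon)\ge S(0)$.

Let $\eta_0$ be the largest $\eta\le\varepsilon$ with $x+\eta\ge U(t+c(\eta))$, or $0$ if there is none. By Lemma 5.3, $S(\eta_0)\ge S(0)$. The function $S$ is continuous, and locally Lipschitz for $\eta>0$. We show that $S'\ge0$ almost everywhere on $(\eta_0,\varepsilon)$.

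On this interval $r=x+\eta$ is an interior point of $I_\tau$. At almost every $\eta$, the value and derivative of $l$ agree with those of $x-\eta$ or with those of $-U(\tau)$. In the first case, $S'$ is the right side minus the left side in Lemma 5.4 with $h=\eta$, so $S'\ge0$. This finishes the one-sided proof.

Now suppose $l=-U(\tau)$. Put
$$a=x-l,\qquad h=(a+\eta)/2,\qquad\sigma=U'(\tau),\qquad\gamma=c'(\eta),$$
so that $0<a\le h\le\eta\le2h$ and $a'=\sigma\gamma$. Here $S=s(r)(1-e^{-a})/(1-e^{-2h})$. Differentiating, and then using $a\le h$,
$$\frac{S'}S=\frac{\sigma\gamma}{e^a-1}-\frac{\sigma\gamma+1}{e^{2h}-1}+\frac{\gamma w(r)-u_x(r)}{s(r)}\ \ge\ \frac{\sigma\gamma e^h-1}{e^{2h}-1}+\frac{\gamma w(r)-u_x(r)}{s(r)}.\tag{12}$$

*Case 1: $\sigma\gamma\le1$.* Then $\gamma<2$, so $\eta<2$ and $c'(h)\le\gamma$. Apply Lemma 5.4 with $u(l)=1$, $u_x(l)=-m_-$ and $w(l)=\sigma m_-$. After dividing by $p$,
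$$\gamma w(r)-u_x(r)\ge e^{-h}(1-\sigma\gamma)\,m_--\frac{s(r)}{1+e^h}.$$
Since $s$ is concave in $e^{-y}$, its tangent at $l$ gives $s(r)\le m_-(1-e^{-2h})$. So the last term of (12) is at least
$$\frac{e^h(1-\sigma\gamma)-(e^h-1)}{e^{2h}-1}=\frac{1-\sigma\gamma e^h}{e^{2h}-1},$$
and $S'\ge0$.

*Case 2: $\sigma\gamma>1$.* If $u_x(r)\le0$, both terms on the right of (12) are nonnegative. So assume $u_x(r)>0$.

We have $\eta\ge a>U(\tau)-U(t)\ge\sigma c(\eta)$. By (3), $\lambda(\tau)<2/(e^\eta-1)\le2/(e^h-1)$. By (7), $U(\tau)>2.3(e^h-1)$, and so
$$r=2h-U(\tau)<-0.3(e^h-1).$$
Convexity gives $u(r)+|r|\,u_x(r)\le u(0)\le0.01$. Hence $u(r)\le0.01$ and $u_x(r)/s(r)\le1/(29(e^h-1))$. Substituting in (12),
$$(e^{2h}-1)\frac{S'}S\ge\sigma\gamma e^h-1-\frac{e^h+1}{29}\ge\frac{28\,\sigma\gamma e^h-30}{29}.$$
It remains to check that $\sigma\gamma e^h\ge1.1$. This is clear if $h\ge0.1$. If $h<0.1$, then (6) gives $0.01\ge u(r)\ge e^{-2h(2\sigma+1)}$, so $\sigma h>1.1$. Also $\eta<0.2$, so $\gamma\ge\eta\ge h$ by (3). Thus $\sigma\gamma>1.1$. ∎

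*Proof of Theorem 5.1.* Theorem 3.2 gives the lower bounds. For the two-sided upper bound, take $U_N$ from Lemma 4.1 and let $u_N$ be its touching probability. Since $U_N>U$, we have $u_N(0,0)\le\beta(U)\le1/100$.

Fix an adversary. By Lemma 5.2, the process $u_N(\mathtt{Loss}_j,C_j)$, stopped when $|\mathtt{Loss}_j|\ge U_N(C_j)$ first holds, is a nonnegative supermartingale. It equals $1$ at that time, so
$$\mathbb P\big[\exists j\le k:\ |\mathtt{Loss}_j|\ge U_N(C_j)\big]\le\beta(U).$$
If $|\mathtt{Loss}_j|>U(C_j)$, then $C_j>0$, and so $|\mathtt{Loss}_j|\ge U_N(C_j)$ for all large $N$. Fatou's lemma gives $\mathrm{fail}(U)\le\beta(U)$. The one-sided argument is the same, and is needed only when $\beta^+(U)<1$. ∎

### 5.2 Approximate DP

For $\delta_i>0$, [RRUV16, Lemma 3.3] doubles each $\varepsilon_i$ and charges $2\delta_i/(\varepsilon_ie^{\varepsilon_i})$ to the failure probability. The potential $u$ lets us avoid the doubling. Our charge for $\delta_i$ depends on the slope of the curve, and can be larger or smaller than theirs. Below, $U'$ is the left derivative, with the conventions $U'(0)=\infty$ and $0\cdot\infty=0$.

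**Theorem 5.5.** *Let $U:[0,\infty)\to[0,\infty)$ be concave with $\beta(U)\le\delta_g\le1/100$, and let $\delta_g'\ge0$. Then the following odometer is valid at level $\delta_g+\delta_g'$:*
$$\mathtt{COMP}(\varepsilon_1,\delta_1,\dots,\varepsilon_k,\delta_k)=\begin{cases}\infty&\text{if }16\sum_i\delta_i\,U'(C_i)>\delta_g',\\U(C_k)&\text{otherwise.}\end{cases}$$

*Proof.* First let $U$ be regular. Let $x$ be interior to $I_t$, and let $L\in(-\infty,\infty]$ be the loss of an $(\varepsilon,\delta)$-DP algorithm. Put $\tau=t+c(\varepsilon)$, $\lambda=\lambda(\tau)$ and $K=\lambda+2$. We claim that
$$\mathbb E\,u(x+L,\tau)\le u(x,t)+4K\delta.\tag{13}$$

Let $Z=e^{-L}$. The part of $Q$ singular to $P$ has mass $1-\mathbb EZ$, so Definition 2.1 gives
$$\mathbb E(1-e^\varepsilon Z)_+\le\delta,\qquad(1-\mathbb EZ)+\mathbb E(Z-e^\varepsilon)_+\le\delta .$$
Let $L'$ be $L$ clipped to $[-\varepsilon,\varepsilon]$. The function $u(\cdot,\tau)$ takes values in $[0,1]$, and by convexity on $I_\tau$ its slopes lie in $[-K,\lambda]$. If $y=L-\varepsilon>0$, clipping lowers $u$ by at most
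$$\min(1,\lambda y)\le(1+\lambda)(1-e^{-y})\le K(1-e^\varepsilon Z).$$
If $L<-\varepsilon$, it lowers $u$ by at most $K(\log Z-\varepsilon)\le K(Z-e^\varepsilon)$. So clipping lowers $\mathbb Eu$ by at most $2K\delta$.

The same two inequalities give $1-\delta\le\mathbb Ee^{-L'}\le1+e^{-\varepsilon}\delta$. If $\varepsilon=0$, then $L'$ is admissible. Otherwise it becomes admissible when we replace it by the appropriate one of $\pm\varepsilon$ with a probability of at most $\delta/(e^\varepsilon-1)$. This changes $\mathbb Eu$ by at most $2\varepsilon K\delta/(e^\varepsilon-1)\le2K\delta$. Lemma 5.2 now gives (13).

The charge $(8U'(C_i)+4)\delta_i$ in (13) is known before round $i$ is answered. Stop at the first exit from the region, or just before the total charge would exceed $\delta_g'$. Summing (13) shows that an exit with total charge at most $\delta_g'$ has probability at most $u(0,0)+\delta_g'$.

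For general $U$, apply this to the curves $U_N$ of Lemma 4.1. Since $U'>1/2$, we have $8U_N'(t)+4\le16U'(t)$ for each $t$ and all large $N$. Fatou's lemma finishes the proof as before. ∎

### 5.3 An Explicit Odometer

We now return to the setting of (1). For $t\ge0$, let $\bar t$ be the point of $[1/n^2,1]$ nearest to $t$, and define
$$U_z(t)=\frac t2+\frac z2\Big(\sqrt{\bar t}+\frac t{\sqrt{\bar t}}\Big).$$
This is the concave curve $t/2+z\sqrt t$ on $[1/n^2,1]$, continued by its tangents.

**Theorem 5.6.** *Let $0<\delta_g\le1/100$ and $z>0$. Then $U_z(C_k)$ is a valid privacy odometer at level $\delta_g$ whenever*
$$2e^{-z^2/2}\Big(1+\frac{z\log n}{\sqrt{2\pi}}\Big)\le\delta_g.\tag{14}$$
*Let $z_*$ be the infimum of all $z$ for which some valid odometer is at most $C_k/2+z\sqrt{C_k}$ whenever $C_k\in[1/n^2,1]$. For $n$ large enough in terms of $\delta_g$,*
$$z_*^2=2\log\frac{\log n}{\delta_g}+\log\log\log n+O(1),$$
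*with an absolute implied constant.*

*Proof.* We use the tangent approximation [Str67, Ler86]. Let $g(t)=U_z(t)-t/2$, so that $\beta(U_z)\le2\,\mathbb P[\exists t:B_t>g(t)]$. Approximate $g$ from above by the minimum of its tangents at a finite mesh of $[1/n^2,1]$ that contains both endpoints. A first passage over this minimum is also a first passage over the tangent that is minimal at that time. Its density is therefore at most the density (5) for that tangent.

As the mesh is refined, these bounds converge uniformly on $[1/n^2,1]$ to $z\varphi(z)/(2t)$, which has integral $z\varphi(z)\log n$. By Brownian scaling, the contributions of $t<1/n^2$ and $t>1$ add up to the crossing probability of a single tangent, which is $e^{-z^2/2}$. So $\beta(U_z)$ is at most the left side of (14), and Theorem 5.1 applies.

For the lower bound, Theorem 3.2 and continuity of paths give
$$\delta_g\ge\mathbb P\Big[\max_{1/n^2\le t\le1}B_t/\sqrt t>z\Big].$$
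In logarithmic time, $B_t/\sqrt t$ is the stationary Gaussian process with covariance $e^{-|y|/2}$ at lag $y$. Pickands' theorem [LLR83, Section 12.3] states that if $T,z\to\infty$ with $Tz\varphi(z)/2\to\mu$, then the maximum of this process over an interval of length $T$ exceeds $z$ with limiting probability $1-e^{-\mu}$. Here $T=2\log n$.

Let $z(\mu)$ be the larger solution of $z\varphi(z)\log n=\mu$. Since $1-e^{-2\delta_g}>\delta_g$, we have $z_*\ge z(2\delta_g)$ for large $n$. By (14), $z_*\le z(\delta_g/4)$ for large $n$. Finally,
$$z(\mu)^2=2\log(\log n/\mu)+\log\log\log n-\log\pi+o(1).\qquad∎$$

### 5.4 A Separation from Concentrated DP

One might hope to derive Theorem 5.1 from (4) by a well-chosen mixture. Any such proof would also cover zCDP algorithms, with clock $\sum_iv_i$. For them the theorem is false.

**Theorem 5.7.** *There are concave curves $U$, with $\beta^+(U)$ arbitrarily small, for which some adversary who runs a $(v_i/2)$-zCDP algorithm in round $i$ achieves*
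$$\mathbb P\big[\exists j:\ \mathtt{Loss}_j>U(v_1+\dots+v_j)\big]>\beta^+(U).$$

*Proof.* Let $U(t)=A+\min\{\frac32(t-1),\,t-1\}$ with $A$ large, and let $u$ be its one-sided touching probability. For this curve touching and crossing coincide almost surely, so $u(0,0)=\beta^+(U)$. By (5), $s(U(1)-y,1)=1-e^{-y}$. Let $\varphi_\theta$ be the $N(0,\theta)$ density. For $t=1-\theta<1$, the reflection principle gives
$$s(U(t)-y,t)=\int_0^\infty e^{\xi-y-\theta/2}\big(\varphi_\theta(\xi-y)-\varphi_\theta(\xi+y)\big)(1-e^{-\xi})\,d\xi .$$
So $u$ is smooth up to the boundary for $t<1$, and its slope there is
$$m(1-\theta)=e^{-\theta/2}\int_0^\infty\frac{2\xi}\theta\,\varphi_\theta(\xi)(e^\xi-1)\,d\xi=1+\sqrt{2\theta/\pi}+O(\theta).$$
Thus $m$ stays bounded as $t\uparrow1$, while $m'$ is unbounded below.

For $t<1$, differentiation along the boundary acts on solutions as $\partial_x-\frac12\partial_x^2$. Applying it to $u$, $u_x$ and $u_{xx}$ in turn gives the boundary values
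$$u_{xx}=2m,\qquad u_{xxx}=4m-2m',\qquad u_{xxxx}=8m-8m'.$$
Let $R(\alpha)=\frac1{12}\alpha^4-\frac23\alpha^3+2\alpha^2+\frac{11}4\alpha$. On the boundary,
$$R(\partial_x)u=\tfrac{19}4m+\tfrac23m'.$$
Hence there are a time $t_0\in(0,1)$ and a nondegenerate compact interval $J\subset(-\infty,U(t_0))$ on which $R(\partial_x)u(\cdot,t_0)<0$.

Let $L$ take the values $\mu\pm h$ with probabilities proportional to $e^{\mp2h}$, where $\mu=\log(\cosh3h/\cosh2h)$. Then $\mathbb Ee^{-L}=1$, so $L$ is the loss of an algorithm with two inputs and two outputs. The function $\psi(\alpha)=\log\mathbb Ee^{\alpha L}$ vanishes at $0$ and $-1$, and
$$\psi''(\alpha)=h^2/\cosh^2((\alpha-2)h)\le h^2 .$$
So (4) holds with $v=h^2$. Since $R''=(\alpha-2)^2$ and $R(0)=R(-1)=0$, we also have
$$\psi(\alpha)=h^2\alpha(\alpha+1)/2-h^4R(\alpha)+O(h^6).$$
Expand $\mathbb E\,u(x+L,t_0+h^2)$ by Taylor's formula, using $u_t=-\mathcal Gu$. Through order $h^4$, the terms are those of the formal series $\exp(\psi(\partial_x)-h^2\mathcal G)u$. Thus, uniformly for $x\in J$,
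$$\mathbb E\,u(x+L,t_0+h^2)=u(x,t_0)-h^4R(\partial_x)u(x,t_0)+O(h^5).$$
Fix $h$ so small that this exceeds $u(x,t_0)+\eta$ on $J$, for some $\eta>0$.

The adversary runs $4^N$ Gaussian mechanisms with loss $N(v/2,v)$, where $v=t_02^{-N}$. These satisfy (4), and their cumulative loss is $X$ sampled on a grid. If the loss at clock $t_0$ lies in $J$, she inserts the two-point algorithm once. By continuity of paths and Fatou's lemma, her crossing probability has limit inferior, as $N\to\infty$, at least
$$\beta^+(U)+\eta\;\mathbb P\big[X_t<U(t)\text{ for all }t\le t_0,\ X_{t_0}\in J\big]>\beta^+(U).\qquad∎$$

## 6 Composition for Monotone Privacy Odometers

Concavity cannot be dropped from Theorem 5.1. Let $U=\varepsilon(1-\varepsilon)$ on $[0,c(\varepsilon)]$ and $U=\infty$ afterwards. One call to $\mathtt{RR}_\varepsilon$ shows that $\mathrm{fail}^+(U)\ge1/2$. On the other hand, $\beta^+(U)\to2\,\mathbb P[B_1>1]<0.318$ as $\varepsilon\to0$. So the ratio can exceed $1.57$. We now show that it never exceeds $2$.

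**Theorem 6.1.** *For every nondecreasing $U:[0,\infty)\to[0,\infty]$,*
$$\beta(U)\le\mathrm{fail}(U)\le2\beta(U),\qquad\beta^+(U)\le\mathrm{fail}^+(U)\le2\beta^+(U).$$

The proof embeds the loss in $X$ by Skorokhod's method, and then compares Brownian time with the clock. Let $T_\varepsilon$ be the exit time of $X$ from $(-\varepsilon,\varepsilon)$.

**Lemma 6.2.** *Let $0<a,d\le\varepsilon$. Conditioned on either exit point, the exit time of $X$ from $(-a,d)$ is stochastically at most $T_\varepsilon$. Moreover, $T_\varepsilon$ has mean $c(\varepsilon)$ and is distributed as an infinite sum of independent exponential variables.*

*Proof.* Conditioning on exit at $d$ is the Doob transform by $1-e^{-(x+a)}$. The conditioned process solves
$$dY=dB+\tfrac12\coth\big((Y+a)/2\big)\,dt,\qquad Y_0=0,$$
until it hits $d$. Increasing $a$ lowers the drift, and hence lowers the path driven by the same $B$. Increasing $d$ raises the target. So the hitting time is stochastically increasing in both $a$ and $d$.

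Conditioned on exit at $-a$, the process $-X$ solves the same equation with $a$ and $d$ exchanged. For $a=d=\varepsilon$ the two conditional laws of the exit time therefore coincide, and both equal the law of $T_\varepsilon$. This proves the first claim.

Optional stopping gives $\mathbb ET_\varepsilon=2\,\mathbb EX_{T_\varepsilon}=c(\varepsilon)$. It also gives, for $\alpha\ge0$,
$$\mathbb Ee^{-\alpha T_\varepsilon}=\frac{\cosh(\varepsilon/2)}{\cosh\big(\varepsilon\sqrt{2\alpha+1/4}\big)}=\prod_{j\ge1}\Big(1+\frac{2\varepsilon^2\alpha}{\pi^2(j-1/2)^2+\varepsilon^2/4}\Big)^{-1},$$
where the second equality is the product formula for $\cosh$. Each factor is the Laplace transform of an exponential variable. ∎

The next fact is known in the context of Gaussian quadratic forms [SB03]. We include a short proof.

**Lemma 6.3.** *If $T$ is an infinite sum of independent exponential variables with positive, summable means $a_j$, then $\mathbb P[T\le\mathbb ET]\ge1/2$.*

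*Proof.* The characteristic function of $T-\mathbb ET$ is $\rho(\xi)e^{-i\theta(\xi)}$, where
$$\rho(\xi)=\prod_j(1+a_j^2\xi^2)^{-1/2},\qquad\theta(\xi)=\sum_j\big(a_j\xi-\arctan(a_j\xi)\big).$$
Fourier inversion gives
$$\mathbb P[T\le\mathbb ET]=\frac12+\frac1\pi\int_0^\infty\frac{\rho(\xi)}\xi\,\sin\theta(\xi)\,d\xi .$$
On $(0,\infty)$, $\theta'$ is positive and increasing, and $\rho$ is decreasing. Taking $\theta$ as the variable of integration, the integrand becomes $\sin\theta$ times the positive decreasing function $\rho/(\xi\theta')$. The integral over each period is nonnegative. ∎

*Proof of Theorem 6.1.* The lower bounds are Theorem 3.2. For the upper bound, fix an adversary. Given the past, $e^{-L_i}$ has mean one. Its law is therefore a mixture of mean-one laws on at most two points of its support [Dur19, Section 8.1].

Generate round $i$ as follows. Draw a component of this mixture, under which $L_i\in\{-a_i,d_i\}$ with $a_i,d_i\le\varepsilon_i$. Run a fresh copy of $X$ until it leaves $(-a_i,d_i)$. Let $\tau_i$ be the time taken and let $L_i$ be the exit point. For the one-point component, $L_i=\tau_i=0$. Finally, use fresh randomness to draw the answer from its conditional law given $L_i$ and the earlier view.

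The view then has the correct distribution. Joining the pieces, and continuing with a fresh copy after the last round, gives a Brownian motion $X$ with drift $1/2$ such that $\mathtt{Loss}_j=X_{\tau_1+\dots+\tau_j}$.

Condition on the whole view and on all the components drawn. These depend on each piece of path only through its exit point. So the $\tau_i$ are conditionally independent, and by Lemma 6.2 each is stochastically at most $T_{\varepsilon_i}$.

Suppose the view has a first round $j$ with $|\mathtt{Loss}_j|>U(C_j)$. Then $C_j>0$. By Lemmas 6.2 and 6.3, the time $\tau=\tau_1+\dots+\tau_j$ is at most $C_j$ with conditional probability at least $1/2$. On that event,
$$|X_\tau|=|\mathtt{Loss}_j|>U(C_j)\ge U(\tau).$$
Hence $\beta(U)$ is at least half the adversary's probability of a violation. The one-sided proof is identical. ∎
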